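# A Short Construction of Stable Koopman Embeddings for Smooth Contracting Maps with Nonsingular Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Yi, Rye, Shi and Manchester related two stability criteria for smooth discrete-time systems: contraction, and the existence of a $C^1$ immersion into a stable linear system. This paper gives a short, self-contained proof of their theorem. In the difficult direction, the immersion is constructed on any forward invariant compact set where the Jacobian of the dynamics is nonsingular. The construction consists of one spectral projection of a finite matrix and one geometrically convergent series. It uses no nonresonance condition, normal form or linearization theorem, and it does not need the growth and norm bounds of the original statement. Nonsingularity is shown to be necessary when the dynamics is surjective. Under the same hypotheses, a second elementary argument reduces the dimension of the linear model to that of the state.

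## 1 Introduction

Linear models of nonlinear dynamics are useful because their stability can be read from a matrix. The Koopman approach [9] seeks such a model by passing from states to functions of the state. Contraction analysis [12] instead studies the linearized dynamics along every trajectory. For identification, it matters whether stable Koopman models are rich enough to represent contracting systems.

Yi and Manchester [16] connected the two approaches in continuous time. The discrete-time equivalence is the main theorem of Fan et al. [5, Sec. 4.1]. One direction follows from the chain rule. For the other, they build an embedding from a backward-time series used in observer design [2]. The delicate point is the differentiability and rank of that embedding at the equilibrium; see Remark 2.

The existence of an embedding also follows from classical results. Hartman [7] proved that a $C^{1,1}$ local diffeomorphism is $C^1$ conjugate to its linear part near an exponentially stable fixed point. Abbaci [1] generalized this theorem and simplified its proof; see also [4] for flows and [13] for a survey of the history. Lan and Mezić [11] extend local conjugacies to the basin of attraction. Along this route, the whole difficulty lies in Hartman's theorem. Sternberg's method [15], developed for Koopman eigenfunctions by Kvalheim and Revzen [10], corrects an approximate linearization by a forward-time limit. There the approximation is obtained under a nonresonance condition. The recent work [8] treats resonances by logarithmic expansions, for analytic maps with semisimple linear part.

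Extra coordinates offer another way around resonances. Gaeta [6] makes vector fields in resonant normal form linear by adjoining monomials. Ornea and Verbitsky [14] embed invertible holomorphic contractions into linear ones using the spectral theory of compact operators. We use a finite-dimensional form of this spectral idea, applied to Carleman's lifting by monomials [3], and follow it with Sternberg's limit.

Our contribution lies in the proofs, rather than in the existence of the embedding:

1. For smooth systems, we prove the theorem of [5] from Taylor's formula and linear algebra (Theorem 1). The converse assumes only that the Jacobian is nonsingular on the compact set in question. It involves no induction, invariant manifold, cutoff function or backward trajectory.

2. We show that this hypothesis is necessary for surjective maps (Proposition 1). Theorem 1 therefore covers every case of the original statement in which the conclusion can hold.

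3. Under the same hypotheses, we remove the extra coordinates by an explicit formula (Theorem 2). This recovers the dimension used in [5], and is not needed for Theorem 1.

*Notation.* $Df$ is the Jacobian of $f$, and $f^t$ is its $t$-th iterate. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\operatorname{col}(\cdot)$ for stacked vectors. A matrix is Schur stable if its spectral radius is less than one. We use without comment that $\|G^t\|=O(\gamma^t)$ whenever $\gamma$ exceeds the spectral radius of $G$.

## 2 Preliminaries

We study the system

$$x_{t+1}=f(x_t),\qquad x_t\in\mathbb R^n, \tag{1}$$

where, as in [5], $f:\mathbb R^n\to\mathbb R^n$ is smooth. A set $\mathcal X$ is forward invariant if $f(\mathcal X)\subset\mathcal X$.

**Definition 1.** The system (1) is *contracting* if there are constants $a_2\ge a_1>0$ and $\beta\in(0,1)$, and a symmetric matrix function $M$, such that for all $x$

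$$a_1I\preceq M(x)\preceq a_2I,\qquad Df(x)^\top M(f(x))\,Df(x)\preceq(1-\beta)M(x). \tag{2}$$

Put $c=\sqrt{a_2/a_1}$ and $\theta=\sqrt{1-\beta}$. Iterating (2) gives $\|Df^t(x)\|\le c\theta^t$, so $f^t$ is $c\theta^t$-Lipschitz. In particular, $|x_{t+1}-x_t|\le c\theta^t|x_1-x_0|$. Every trajectory therefore converges to a fixed point $x_\star$, which is unique by the Lipschitz bound.

For a contracting system we always translate $x_\star$ to the origin and write $L=Df(0)$. Then

$$|f^t(x)|\le c\theta^t|x|,\qquad \|Df^t(x)\|\le c\theta^t\qquad\text{for all }x\in\mathbb R^n,\ t\ge0. \tag{3}$$

Since $L^t=Df^t(0)$, the matrix $L$ is Schur stable. Every nonempty forward invariant compact set contains the origin.

## 3 Motivation and Problem Statement

The Koopman criterion of [5] asks for a $C^1$ mapping $\phi:\mathbb R^n\to\mathbb R^N$, with $N\ge n$, having the following properties.

- **D1:** There is a Schur stable $A\in\mathbb R^{N\times N}$ such that $\phi\circ f=A\phi$ on $\mathbb R^n$.
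- **D2** (on a set $\mathcal X$)**:** $D\phi$ has full column rank on $\mathcal X$, and $b_1I\preceq D\phi^\top D\phi\preceq b_2I$ there, for some $b_2\ge b_1>0$.

The two-sided inequality is the meaning given to "uniformly bounded" in [5, Definition 3]. By the chain rule, D1 implies

$$D\phi(f^t(x))\,Df^t(x)=A^tD\phi(x)\qquad\text{for all }x\in\mathbb R^n,\ t\ge0. \tag{4}$$

The problem is to construct $\phi$ for a contracting system. The natural candidate $\lim_t L^{-t}f^t$ may not exist. Suppose, for instance, that near the origin

$$f(p,q)=(\lambda p,\ \lambda^2q+p^2),\qquad 0<\lambda<1.$$

The second component of $L^{-t}f^t$ is then $q+t\lambda^{-2}p^2$, which diverges. However, the three functions $p,q,p^2$ evolve linearly, and the eigenvalues of their dynamics are still $\lambda$ and $\lambda^2$. This suggests keeping the eigenvalues of $L$ while allowing their multiplicities to grow.

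## 4 Constructing Stable Koopman Embeddings

### 4.1 Equivalence of the stability criteria

**Theorem 1.** Consider the system (1) with $f$ smooth.

Suppose that a $C^1$ mapping $\phi$ satisfies D1, and satisfies D2 on $\mathbb R^n$. Then the system is contracting with metric $M=D\phi^\top P\,D\phi$, for any $P\succ0$ such that $P-A^\top PA\succ0$.

Conversely, suppose that the system is contracting. Let $\mathcal X$ be a nonempty forward invariant compact set on which $Df$ is nonsingular. Then there are $N\ge n$ and a $C^1$ mapping $\phi:\mathbb R^n\to\mathbb R^N$ that satisfies D1, and satisfies D2 on $\mathcal X$.

**Proof.** ($\Rightarrow$) Such a $P$ exists because $A$ is Schur stable. For small $\beta\in(0,1)$ we have $A^\top PA\preceq(1-\beta)P$. By (4) with $t=1$,

$$Df^\top(M\circ f)\,Df=D\phi^\top A^\top PA\,D\phi\preceq(1-\beta)M.$$

The bounds on $M$ follow from D2.

($\Leftarrow$) Since $0\in\mathcal X$, the matrix $L$ is invertible. Let $\sigma>0$ be the smallest modulus of its eigenvalues, and fix an integer $k\ge1$ with $\theta^{k+1}<\sigma$.

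*Step 1: an approximate embedding.* Let $m(x)$ be the column of all monomials in $x$ of degrees $1,\dots,k$. It includes the coordinates of $x$, so $J=Dm(0)$ has full column rank. Each entry of $m\circ f$ vanishes at the origin, so its Taylor polynomial of degree $k$ is a linear combination of the entries of $m$. Hence there is a constant square matrix $C$ with

$$m\circ f=Cm+r,\qquad r(0)=0,\qquad Dr(x)=O(|x|^k). \tag{5}$$

Differentiating at the origin gives $JL=CJ$. The range of $J$ therefore lies in the real subspace $E$ corresponding to the generalized eigenspaces of $C$ for the eigenvalues of $L$.

Put $N=\dim E$ and identify $E$ with $\mathbb R^N$. Let $A$ be the restriction of $C$ to $E$, and let $W$ be the projection onto $E$ along the other generalized eigenspaces. Then:

- $WC=AW$;
- $WJ$ has full column rank, because $W$ is the identity on $E$;
- $A$ has the same eigenvalues as $L$, apart from multiplicity.

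In particular, $A$ is Schur stable and $A^{-1}$ has spectral radius $1/\sigma$. By (5), the mapping $\psi=Wm$ satisfies $\psi\circ f-A\psi=Wr$.

*Step 2: condition D1.* Define

$$\phi=\lim_{t\to\infty}A^{-t}\,\psi\circ f^t=\psi+\sum_{t=0}^\infty A^{-t-1}\,W\,r\circ f^t, \tag{6}$$

where the second expression comes from telescoping. Every term of the series vanishes at the origin. On any ball centered at the origin, (3) and (5) bound the Jacobian of the $t$-th term by a constant times

$$\|A^{-t-1}\|\,\theta^{(k+1)t}\,|x|^k.$$

This is summable because $\theta^{k+1}<\sigma$. Hence the series converges in $C^1$ on every ball, and

$$\phi(0)=0,\qquad D\phi(x)=WJ+O(|x|). \tag{7}$$

Shifting $t$ by one in the limit (6) gives $\phi\circ f=A\phi$.

*Step 3: condition D2.* Let $x\in\mathcal X$. Every $Df^t(x)$ is nonsingular, since the trajectory stays in $\mathcal X$. For large $t$, the matrix $D\phi(f^t(x))$ has full column rank, since it tends to $D\phi(0)$. By (4), $D\phi(x)$ has full column rank as well. Thus $D\phi^\top D\phi$ is continuous and positive definite on the compact set $\mathcal X$, which gives the bounds in D2. $\square$

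**Remark 1.** Step 2 is Sternberg's argument [15]. Kvalheim and Revzen [10, Remark 5] note that it needs no nonresonance condition once an approximate solution is available. Step 1 always supplies one: we solve no equation for Taylor coefficients, and a resonance merely enlarges $E$. If $f$ is injective, then so is $\phi$. Indeed, $\phi(x)=\phi(x')$ implies $\phi(f^t(x))=\phi(f^t(x'))$ for all $t$, and $\phi$ is injective near the origin.

### 4.2 The invertibility assumption

The converse in [5] assumes that $f$ is bijective with continuous inverse and that, for some constants $c_1,c_2$,

$$|x|\le c_1+c_2|f(x)|,\qquad \|Df(x)\|<\min\{1,c_2^{-1}\}. \tag{8}$$

That paper also takes all mappings to be sufficiently smooth, and its proof inverts $L$ and uses the full rank of $Df^t$. When $f^{-1}$ is differentiable, $Df$ is nonsingular everywhere. Theorem 1 then gives the stated result without using (8).

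If $f^{-1}$ is only continuous, Theorem 1 still applies whenever $Df$ is nonsingular on $\mathcal X$. In every remaining case the conclusion is false, as we now show.

**Proposition 1.** Suppose that $f$ is surjective and that a $C^1$ mapping $\phi$ satisfies D1. Then $Df(x)$ is nonsingular at every $x$ where $D\phi(x)$ has full column rank.

**Proof.** Let $V$ be the span of $\phi(\mathbb R^n)$. Surjectivity and D1 give $AV=V$, so $A$ is injective on $V$. The columns of $D\phi(x)$ lie in $V$. Hence $D\phi(f(x))\,Df(x)=AD\phi(x)$ has full column rank, and $Df(x)$ is nonsingular. $\square$

Such cases do occur. The map $f(x)=\frac12(x-\arctan x)$ is a contracting homeomorphism of $\mathbb R$, and it satisfies (8) with $c_1=\pi/2$ and $c_2=2$. Since $f'(0)=0$, no $\phi$ satisfies D1 together with D2 on $[-1,1]$.

**Remark 2.** The construction in [5] takes $\phi=\mathrm{id}+T$, where $T$ is a backward-time series built from $H(x)=Lx-f(x)$. It infers $DT(0)=0$ from $H(0)=0$ and $DH(0)=0$. This step needs a further argument. With the exact inverse of $f$, the series telescopes:

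$$x+\sum_{j=0}^{t-1}L^jH\big(f^{-j-1}(x)\big)=L^tf^{-t}(x).$$

Under (8) the right side tends to zero, so that $T=-\mathrm{id}$. In [5] the inverse is modified away from $\mathcal X$, but the differentiated series is not estimated. In (6), that estimate follows from the choice of $k$.

## 5 Removing the Extra Coordinates

Theorem 1 allows $N>n$, as does the statement in [5]. The construction in [5], however, has $N=n$, and we now obtain this too. The result is a global form of Hartman's theorem for smooth maps. Grouping eigenvalues by modulus follows Hartman [7], and the series (11) below is of the type used in [2,5]. Here both are applied to a system that is already linear.

**Theorem 2.** Under the hypotheses of the converse in Theorem 1, one can take $N=n$ and $A=L$.

**Proof.** Start with $\phi$ and $A$ from (6). Let $\rho_1>\dots>\rho_s$ be the distinct moduli of the eigenvalues of $A$, and let $E_1,\dots,E_s$ be the corresponding real spectral subspaces. The range $V$ of $D\phi(0)$ is $A$-invariant by (4), so it is the direct sum of the spaces $V\cap E_i$. Extend a basis of each $V\cap E_i$ to a basis of $E_i$. In these coordinates, $\phi=\operatorname{col}(\phi_1,\dots,\phi_s)$ with $\phi_i=\operatorname{col}(y_i,w_i)$, and

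$$\phi_i\circ f=A_i\phi_i,\qquad A_i=\begin{bmatrix}L_i&B_i\\0&S_i\end{bmatrix}. \tag{9}$$

All eigenvalues of $A_i$ have modulus $\rho_i$, and some $w_i$ may be absent. The mapping $y=\operatorname{col}(y_1,\dots,y_s)$ has a nonsingular Jacobian $Q=Dy(0)$, with $\operatorname{diag}(L_i)\,Q=QL$. By (7), $Dw_i(x)=O(|x|)$. It remains to cancel the terms $B_iw_i$.

*Step 1: $w_i$ depends only on slower coordinates.* We show by induction on $i$ that, for $x,\xi\in\mathbb R^n$,

$$Dy_j(x)\xi=0\ \text{ for all }j<i\quad\Longrightarrow\quad Dw_i(x)\xi=0. \tag{10}$$

Assume the left side. By the induction hypothesis, $D\phi_j(x)\xi=0$ for all $j<i$; for $i=1$ this is vacuous. Put $x_t=f^t(x)$ and $\xi_t=Df^t(x)\xi$, and choose $\gamma$ with $\theta\gamma<\rho_i<\gamma$. By (4),

$$D\phi(x_t)\xi_t=A^tD\phi(x)\xi=O(\gamma^t).$$

Since $D\phi(x_t)$ tends to a matrix of full column rank, $\xi_t=O(\gamma^t)$. Consequently,

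$$S_i^t\,Dw_i(x)\xi=Dw_i(x_t)\xi_t=O(\theta^t\gamma^t).$$

Multiplying by $S_i^{-t}$ and letting $t\to\infty$ proves (10).

By the inverse function theorem, $y$ is a $C^1$ coordinate system mapping a neighborhood of the origin onto a cube. There, (10) says that $w_i$ is a $C^1$ function of $y_1,\dots,y_{i-1}$ alone. This function vanishes at the origin together with its Jacobian. In particular, $w_1=0$ near the origin.

*Step 2: cancellation.* For $i\ge2$, put $u_i=\operatorname{col}(\phi_1,\dots,\phi_{i-1})$ and $F_i=\operatorname{diag}(A_1,\dots,A_{i-1})$, so that $u_i\circ f=F_iu_i$. By Step 1 and multiplication by a cutoff function, there is a compactly supported $C^1$ mapping $\kappa_i$ such that $D\kappa_i(0)=0$ and $B_iw_i=\kappa_i\circ u_i$ near the origin. Define

$$g_i(u)=\sum_{t=0}^\infty L_i^t\,\kappa_i\big(F_i^{-t-1}u\big). \tag{11}$$

Up to a constant, the terms are bounded by $\|L_i^t\|$, and their Jacobians by $\|L_i^t\|\,\|F_i^{-t-1}\|$. Both bounds are summable because $\rho_i<\rho_{i-1}<1$. Thus $g_i$ is $C^1$, with $Dg_i(0)=0$ and

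$$g_i(F_iu)=L_ig_i(u)+\kappa_i(u).$$

Set $h_1=y_1$, and $h_i=y_i-g_i\circ u_i$ for $i\ge2$. By (9), $h_i\circ f=L_ih_i$ near the origin. Hence $h=Q^{-1}\operatorname{col}(h_1,\dots,h_s)$ satisfies $Dh(0)=I$, and $h\circ f=Lh$ near the origin.

*Step 3: extension.* By (3), the sequence $L^{-t}h\circ f^t$ is eventually independent of $t$ on each ball. As in [11], its limit is a $C^1$ mapping that agrees with $h$ near the origin and satisfies D1 with $A=L$. Step 3 in the proof of Theorem 1 gives D2 on $\mathcal X$. $\square$

**Remark 3.** Appending zero components yields any prescribed $N\ge n$. Both theorems use only $f\in C^{k+1}$, with $k$ as in the proof of Theorem 1. This is within the smoothness assumption of [5], but we do not recover Hartman's theorem under its weaker $C^{1,1}$ hypothesis.

## 6 Conclusion

A smooth contracting system has a stable Koopman embedding on every forward invariant compact set where its Jacobian is nonsingular. To obtain it, one projects the vector of monomials onto a spectral subspace of the truncated Carleman matrix and takes the limit (6). Together with the chain rule, this proves the equivalence theorem of [5]. Under the same hypotheses, the series (11) reduces the linear model to the dimension of the state.
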